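# On the Limits of the Flatness Bias of Sharpness-Aware Minimization: The Optimal Exponent Is One over the Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng and Pang (2026) bound the sharpness of a stable minimum of mini-batch Sharpness-Aware Minimization (SAM) by $\lambda_{\max}\le\sqrt[3]{b\Gamma/(2\rho\eta^2)}$. Here $b$ is the batch size, $\eta$ the learning rate, $\rho$ the perturbation radius, and $\Gamma$ a bound on the expected full-batch gradient norm. Their derivation approximates the gradient noise. We determine the best bound in these four quantities for the exact update on the same linearized model, with no assumption on the noise. For every $b\ge3$, the largest possible sharpness is, up to absolute constants,

$$\frac1\eta\min\Big\{1,\ b\Big(\frac{\eta\Gamma}{\rho}\Big)^{1/b}\Big\}.$$

The cube root is therefore optimal at $b=3$ and unattainable for every $b\ge4$. For $b\le2$ the exponent is $1/2$, up to a logarithm at $b=2$. In the extremal datasets, SAM sustains noise in many flat directions, and this noise absorbs the normalized perturbation. The sharpness can then approach $2/\eta$ while the full-batch gradient is superexponentially small in $b$.

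## 1 Introduction

SAM (Foret et al. 2021) evaluates each gradient after an uphill step of length $\rho$. It is designed to avoid sharp minima, and a basic question is how much flatness a given radius guarantees.

Quantitative answers follow three lines: (1) analyses of full-batch SAM, which give a square-root relation between sharpness and gradient norm (Bartlett, Long, and Bousquet 2023; Long and Bartlett 2024); (2) stochastic stability criteria that drop or freeze the normalization (Zhou et al. 2025; Chang and Khanna 2025); and (3) the bound of Deng and Pang (2026) for normalized mini-batch SAM. In dimensionless form, the last reads

$$s\le(b\gamma/2)^{1/3},\qquad s=\eta\lambda_{\max},\quad \gamma=\eta\Gamma/\rho. \tag{1}$$

It rests on an approximate noise covariance, which treats residuals as decoupled from features and normalizes by the full-batch gradient. Two questions remain:

- Does the exact mini-batch update obey any such bound without a noise model?
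- If it does, what is the best exponent?

We answer both. The exponent depends on the batch size, as Table 1 shows.

| Batch size | Largest possible $s$, for $\gamma\le1$ | Bound (1), up to a constant |
|---|---|---|
| $b=1$ | $\Theta(\gamma^{1/2})$ | true, not tight |
| $b=2$ | $\gamma^{1/2}$, up to a logarithm | true, not tight |
| $b=3$ | $\Theta(\gamma^{1/3})$ | true and tight |
| $b\ge4$ | $\Theta(\min\{1,b\gamma^{1/b}\})$ | false |

*Table 1: Worst-case sharpness of a stable minimum, with no assumption on the noise.*

Our contributions are the following.

- We prove $s\le Cb\gamma^{1/b}$ for $b\ge3$. The constant is independent of the batch size, the dimension, and the data.
- We construct finite datasets that attain this bound. For large $b$ they nearly satisfy the decoupling approximation in nuclear norm.
- We show that clipped adaptive radii, including Deng and Pang's TLC-SAM, do not improve the exponent.

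## 2 Related Works

### 2.1 SAM and flat minima

On a quadratic with $\eta\lambda_{\max}$ small enough, full-batch SAM typically approaches a two-cycle along the top eigenvector (Bartlett, Long, and Bousquet 2023). Long and Bartlett (2024) derive the associated edge of stability, which is $s\approx\sqrt{2\gamma}$ for small $\gamma$. Wen, Ma, and Li (2023) show that full-batch SAM regularizes the top eigenvalue, whereas single-sample SAM regularizes the trace. Si and Yun (2023) and Adly and Le (2026) construct problems on which the limiting gradient is large. We need the opposite extreme: how small it can be at a prescribed sharpness.

### 2.2 Understanding SAM

Mean-square stability of SGD was developed by Wu, Ma, and E (2018), Ma and Ying (2021), and Mulayoff and Michaeli (2024). Our Lemma 2 is a standard consequence of that theory. Deng and Pang build on the alignment analysis of Wu, Wang, and Su (2022) and the decoupling approximation of Mori et al. (2022). Chang and Khanna (2025) give stability bounds and tightness constructions for SAM with a constant normalizer. The effect studied here depends on the normalizer changing with the batch.

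Two earlier observations are close to our mechanism. Andreyev and Beneventano (2024) argue that mini-batch curvature governs the stability of SGD. Rossi, Campelo, and Oliveira (2026) note that additive noise dominates SAM's perturbation near a stationary point. In our examples SAM generates the noise itself, and the exponent comes from the rare batches in which that noise is absent.

## 3 Theoretical Evidence

All proofs appear in the supplementary material below.

### 3.1 Background and Preliminaries

**Notation and Setup.** We use Deng and Pang's linearized model with squared loss, and place the interpolating minimum at the origin. If $x_i$ is the gradient of the model output on sample $i$, then

$$\mathcal L(w)=\tfrac12w^\top Hw,\qquad H=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad H_B=\frac1b\sum_{i\in B}x_ix_i^\top .$$

Each batch $B$ consists of $b$ independent uniform indices. Directions orthogonal to all $x_i$ never move, so we assume $H\succ0$. Let $v$ be a unit top eigenvector. We write $\mathbb E_n$ for the average over samples, $\|\cdot\|_*$ for the nuclear norm, and $c,C$ for positive absolute constants.

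**Sharpness-Aware Minimization.** With $\widehat g=g/\|g\|$ and $\widehat0=0$, the update is

$$w_{t+1}=w_t-\eta H_{B_t}\big(w_t+\rho\,\widehat{H_{B_t}w_t}\big). \tag{2}$$

**Definition 1** (Stability). The minimum is *stable* if there is $C_0$ such that $\mathbb E\mathcal L(w_t)\le C_0(1+\mathcal L(w_0))$ for all $w_0$ and $t$.

**Remark.** Deng and Pang's definition has no additive term. The exact update needs one. From $w_0=\epsilon v$, the value $\mathbb E|v^\top w_1|$ tends to $\eta\rho\,\mathbb E\|H_Bv\|>0$ as $\epsilon\downarrow0$, so no minimum satisfies the purely multiplicative condition.

We must also exclude runs such as $w_t\equiv0$, which carry no information about $H$.

**Definition 2** (Generic run). A run is *generic* if $\mathbb E\|w_0\|^2<\infty$ and, almost surely, $x_i^\top w_t\ne0$ for all $t$ and all $x_i\neq0$.

**Lemma 1.** Suppose that $1/\eta$ is not an eigenvalue of any $H_B$, which excludes finitely many $\eta$. Then every initialization with a density and finite second moment gives a generic run.

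### 3.2 Flatness bias of SAM

**Lemma 2** (Moments at a stable minimum). Stability implies $s\le2$, and $\eta^2\,\mathbb E_n(z^\top x)^4\le2bs$ for every unit vector $z$.

**Theorem 1** (Sharpness bound). Suppose that the minimum is stable and that some generic run satisfies

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(w_t)\|\le\Gamma .$$

Then

$$s\le\begin{cases}\sqrt{2\gamma},&b=1,\\ C\sqrt\gamma\,\log(5/s),&b=2,\\ C\,b\,\gamma^{1/b},&b\ge3.\end{cases}$$

**Theorem 2** (Matching examples). Let $b\ge3$, $0<s<2$, and $\eta,\rho,\varepsilon>0$. Suppose that

$$p_0:=\frac{2s}{(2-s)b}\le\frac23,\qquad\text{and set}\qquad \Gamma=\frac\rho\eta\big(16\,b\,p_0^{\,b}+\varepsilon\big).$$

There is a finite dataset with a stable minimum and $\lambda_{\max}=s/\eta$ such that:

1. For every $w_0$ outside the line $\mathbb Rv$,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(w_t)\|\le\Gamma,\qquad \limsup_{t\to\infty}\mathbb E\mathcal L(w_t)\le C_s\frac{\rho^2}{\eta},$$
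where $C_s$ depends only on $s$.
2. Some initialization with a density and bounded support gives a generic run with $\mathbb E\|\nabla\mathcal L(w_t)\|\le\Gamma$ for every $t$.

The bound in part 2 is exactly Deng and Pang's gradient assumption. Let $\Lambda_b(\gamma)$ be the supremum of $\eta\lambda_{\max}$ over all datasets with a stable minimum and a generic run satisfying that assumption.

**Corollary 1** (The optimal bound). For all $b\ge3$ and $\gamma>0$,

$$\min\{1,\ b\gamma^{1/b}/10\}\le\Lambda_b(\gamma)\le\min\{2,\ Cb\gamma^{1/b}\}.$$

For every fixed $\gamma>0$, $\Lambda_b(\gamma)\to2$ as $b\to\infty$. For every $b\ge1$ and $\gamma\le1$, $\Lambda_b(\gamma)\ge\sqrt\gamma$.

**Remark.** At fixed $\Gamma$, halving the bound (1) takes an eightfold increase in $\rho$. Halving the optimal bound takes a factor $2^b$. For $b=128$, Theorem 2 allows $s=1.9$ with $\gamma=10^{-60}$, where (1) would give $s\le4\cdot10^{-20}$. The dimension of the example grows as $\varepsilon$ shrinks, so this is a statement about dimension-free guarantees.

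### 3.3 Applying the Theory to SAM Variants

**TLC-SAM.** Deng and Pang's controller chooses the radius from past Taylor errors and clips it to a fixed interval. Our results cover every rule of this kind.

**Corollary 2.** Fix $\varrho\in(0,1]$ and $b\ge3$. Let $\rho_t\in[\varrho\rho,\rho]$ be chosen before $B_t$ is drawn. Theorem 1 holds with $C$ replaced by $C\varrho^{-2/b}$. Stability and part 1 of Theorem 2 hold on one dataset for all such rules, with $C_s$ also depending on $\varrho$.

## 4 An Example Attaining the Bound

Replacing $x_i$ by $\sqrt\eta\,x_i$ and $w$ by $w/\rho$ reduces (2) to $\eta=\rho=1$. We use these units from now on, so $\lambda_{\max}=s$ and $\Gamma=\gamma$.

The dataset has a *head*, which carries the top eigenvalue, and a high-dimensional *bulk*.

**Lemma 3** (Bulk directions). For fixed $b$ and all large $d$, there are unit vectors $u_1,\dots,u_{d^5}\in\mathbb R^d$ with the following properties. For $u$ uniform among them, every unit $z$, and every $t\ge0$:

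- (a) $\mathbb E uu^\top=I/d$.
- (b) $|u_i^\top u_j|\le1/(4b)$ whenever $i\ne j$.
- (c) $\mathbb P(\sqrt d\,|u^\top z|\le t)\le t+1/d$.
- (d) $\|\mathbb E[(u^\top z)^2uu^\top]-I/d^2\|_*\le6/d^2$.

**Construction.** Choose $h\in[(2-s)/2,\ 2(2-s)/3]$ so that $p=s/(bh)$ is rational and $1/h$ is not an integer. Then $p\le p_0$. With an absolute constant $C_1\ge1$ fixed in Appendix C, set

$$\sigma=8C_1(1+bp)^2,\qquad \pi_0=\tfrac12(1-p)^b,\qquad \delta=\frac{\pi_0}{4\sigma^2},\qquad \mu=2-\delta .$$

In $\mathbb R\times\mathbb R^d$, a fraction $p$ of the samples equal $(\sqrt{bh},0)$. The rest are divided equally among the vectors $(0,\sqrt{b\mu}\,u_i)$. Writing $w=(y,z)$, we have

$$H=\operatorname{diag}(s,\alpha I),\qquad \alpha=\frac{(1-p)b\mu}{d},\qquad 2\mathcal L=sy^2+\ell,\qquad \ell:=\alpha\|z\|^2 .$$

The dimension $d$ is chosen last, and in particular $\alpha<\min\{s,\delta/2\}$.

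**Intuition.** SAM keeps $\ell$ bounded away from zero. The bulk then contributes only $\sqrt{\alpha\ell}\to0$ to the full gradient, but about $\sqrt\ell$ to a typical mini-batch gradient. This large normalizer lets $y$ contract almost as it would under SGD. The main exception is a batch containing only head samples, which has probability $p^b$.

The decoupling approximation states that $\mathbb E_n[(x^\top w)^2xx^\top]\approx2\mathcal L(w)H$. For fixed $s$, the example satisfies it with relative error $O(1/b)$.

**Proposition 1.** Suppose $d\ge1/p$. Whenever $\ell\ge1$ and $|y|\le b^{-1/2}$,

$$\big\|\mathbb E_n[(x^\top w)^2xx^\top]-2\mathcal L(w)H\big\|_*\le Cp\,\|2\mathcal L(w)H\|_* .$$

If $z_0\ne0$, the long-run expected fraction of steps outside this region is at most $16\sqrt b\,p^{b-1}/h+O_{b,s}(1/d)$.

Thus a small relative decoupling error in nuclear norm does not suffice for (1).

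## 5 Conclusions

For exact mini-batch SAM with $b\ge3$, stability and a full-batch gradient bound control sharpness with exponent $1/b$, and no better. The result is tight up to absolute constants in all four parameters, and clipped radius adaptation does not change the exponent. For $b\ge4$, a cube-root bound therefore needs an additional hypothesis.

A logarithmic gap remains at $b=2$. Our results concern the linearized model with sampling with replacement. They are worst-case statements and do not conflict with the correlations that Deng and Pang measure on trained networks.

## Supplementary Material

Throughout, $\eta=\rho=1$. A prime on a state variable denotes its next value, and one-step expectations are conditional on the current state.

### A Proofs of Lemmas 1–3

**Proof of Lemma 1.** Fix $B$ with $H_B\neq0$. The update map is real analytic on $\{H_Bw\ne0\}$, whose components are cones. The perturbation is homogeneous of degree zero, so along every ray the Jacobian tends to the invertible matrix $I-H_B$. Its determinant is thus a nonzero analytic function on each component, and vanishes only on a null set. Elsewhere the map is a local diffeomorphism, so preimages of null sets are null. If $H_B=0$, the map is the identity. By induction every $w_t$ has a density. ∎

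**Proof of Lemma 2.** Run SAM from $Rw_0$, divide the iterates by $R$, and let $R\to\infty$ with $t$ fixed. The limit is SGD, which therefore satisfies $\mathbb E\mathcal L(w_t)\le C_0\mathcal L(w_0)$.

Since $H\succ0$, the operator $\mathcal T(X)=\mathbb E[(I-H_B)X(I-H_B)]$ has bounded powers on symmetric matrices. It is self-adjoint, so $\langle X,\mathcal TX\rangle\le\|X\|_F^2$. Taking $X=zz^\top$ gives

$$\mathbb E(z^\top H_Bz)^2\le2z^\top Hz\le2s .$$

The left side is at least $\mathbb E_n(z^\top x)^4/b$. For $z=v$ it is also at least $s^2$. ∎

**Proof of Lemma 3.** Take the columns of $d^4$ independent Haar orthogonal matrices. Property (a) always holds.

A uniform point $\theta$ on the sphere satisfies $\mathbb P(|\theta^\top z|>t)\le2e^{-dt^2/2}$ (Ball 1997, Lemma 2.2). So (b) fails with probability at most $d^{10}e^{-d/(32b^2)}$.

The density of $\sqrt d\,\theta^\top z$ is at most $1/\sqrt{2\pi}$, so the sphere satisfies (c) without the term $1/d$. For $M$ independent samples, the expected uniform deviation of empirical probabilities over a class of VC dimension $D$ is at most $C\sqrt{D/M}$ (Vershynin 2018, Theorem 8.3.23). Slabs have VC dimension $O(d)$. Applying this to each column position and averaging gives expected deviation $O(d^{-3/2})$. Thus (c) holds with probability tending to one.

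Finally, $\mathbb Eu^{\otimes4}$ is an average of $d^4$ independent tensors of Frobenius norm $d^{-1/2}$. With probability at least $3/4$ it is within $2d^{-5/2}$ of its mean. Its contraction with any $zz^\top$ is then within $2/d^2$ of $(I+2zz^\top)/(d(d+2))$ in nuclear norm. That matrix is within $4/d^2$ of $I/d^2$, which gives (d). ∎

### B Proof of Theorem 1

We show that a rare batch always moves the top coordinate, and that the coordinate cannot return quickly. Put

$$y=v^\top w,\qquad a_i=v^\top x_i,\qquad r_i=x_i^\top w,\qquad \xi_i=a_ix_i,\qquad m_i=\|\xi_i\|.$$

Then $\mathbb E_n\xi=sv$, $\mathbb E_n[ar]=sy$, and $\|\nabla\mathcal L\|\ge s|y|$. With $V=\sum_{i\in B}r_ix_i$,

$$\Delta:=y-y'=\frac1b\sum_{i\in B}\big(a_ir_i+\langle\xi_i,\widehat V\rangle\big). \tag{3}$$

We consider only states with $r_i\ne0$ whenever $x_i\ne0$.

If $b=1$, then $|\Delta|=|a_i|(|r_i|+\|x_i\|)\ge a_i^2$. Hence $\mathbb E|y_t|+\mathbb E|y_{t+1}|\ge s$, which gives $\gamma\ge s^2/2$. Assume from now on that $b\ge2$.

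Let $A_k=2^{-k}$. Partition the samples with $m_i>0$ into $\mathcal C_0=\{m_i\ge1\}$ and $\mathcal C_k=\{A_k\le m_i<2A_k\}$ for $k\ge1$. Write $q(S)=|S|/n$, and define

$$N_k(S)=\Big\|\mathbb E_n\Big[1_S\Big(\xi,\frac{A_k}{2\sqrt b}\Big)\Big]\Big\|,\qquad Z_k=\max_{S\subseteq\mathcal C_k}N_k(S),\qquad Z=\sum_{k\ge0}Z_k .$$

Here $\xi$ is extended by one extra coordinate. These numbers do not depend on $w$. Splitting into classes gives, for every set $S$ of samples,

$$\|\mathbb E_n[1_S\xi]\|\le Z,\qquad s\le Z,\qquad \mathbb E_n\min\{m,1\}\le\sum_k2A_kq(\mathcal C_k)\le4\sqrt b\,Z. \tag{4}$$

**Lemma 4** (Slow return). $\mathbb E|y'|\ge|y|-D(1+|y|)$, where $D=5b^{3/2}Z$.

*Proof.* By symmetry assume $y\ge0$. Let $S_\pm=\{i:m_i\ge1,\ \pm a_ir_i>0\}$, and let $\mathcal G$ be the event that the batch avoids $S_+$. Then $|y'|\ge(y-\Delta)1_{\mathcal G}$, and $\mathbb P(\mathcal G)\ge1-4b^{3/2}Z$ by (4). Label the first draw by $1$. Exchangeability gives

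$$\mathbb E[\Delta1_{\mathcal G}]=\mathbb E[a_1r_11_{\mathcal G}]+\mathbb E[\langle\xi_1,\widehat V\rangle1_{\mathcal G}].$$

The first term equals $(1-q(S_+))^{b-1}(sy-\mathbb E_n[ar1_{S_+}])$, which is at most $Zy$. In the second term, draws with $m_1<1$ contribute at most $4\sqrt bZ$.

The remaining draws lie in $S_-$, where $\xi_1$ is a negative multiple of $r_1x_1$. Put $V_0=V-r_1x_1$. The subgradient of the norm is monotone, so $\langle r_1x_1,\widehat V-\widehat{V_0}\rangle\ge0$. Hence $\langle\xi_1,\widehat V\rangle\le\langle\xi_1,\widehat{V_0}\rangle$. Averaging over the first draw with the others fixed bounds this contribution by $\|\mathbb E_n[1_{S_-}\xi]\|\le Z$. Adding the estimates proves the lemma. ∎

**Lemma 5** (A batch that moves $y$). Suppose $Z_k>0$. At each state there is $S\subseteq\mathcal C_k$ with $N_k(S)\ge Z_k/2$ and the following property. Let $\mathbb E_S$ denote the average over $S$. If $R\ge1$ and $\mathbb E_S\langle\xi,z\rangle^2\le RA_k^2$ for all unit $z$, then

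$$\mathbb E\big[|\Delta|\ \big|\ B\subseteq S\big]\ge\frac{A_k}{64b^2R}.$$

*Proof.* Write $A=A_k$. Split $\mathcal C_k$ by the sign of $a_ir_i$. By the triangle inequality, one part has a subset with $N_k\ge Z_k/2$. Replacing $w$ by $-w$ only changes the sign of $\Delta$, so assume it is the positive part.

Let $S$ maximize $N_k$ among subsets of that part. Deleting an element cannot increase $N_k$, so each extended vector in $S$ has nonnegative inner product with their sum. With $\bar\xi=\mathbb E_S\xi$, this says $\langle\xi_i,\bar\xi\rangle\ge-A^2/(4b)$. Since $m_i\ge A$,

$$\langle\widehat{\xi_i},\bar\xi\rangle\ge-\frac A{4b}\qquad(i\in S). \tag{5}$$

On $S$ we have $r_ix_i=g_i\widehat{\xi_i}$, where $g_i=|r_i|\|x_i\|>0$. Put $F(t)=\mathbb E_Se^{-tg}$ and $\tau=1/(16b^2R)$, and choose $t_0$ with $F(t_0)=1-\tau$. For $0\le t\le t_0$, Cauchy–Schwarz gives

$$\|\bar\xi-\mathbb E_S[\xi e^{-tg}]\|\le A\sqrt{R\,\mathbb E_S(1-e^{-tg})^2}\le A\sqrt{R\tau}=\frac A{4b}. \tag{6}$$

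Now draw the batch from $S$, and let $U=\sum_{i\in B}\xi_i$ and $W=\sum_{i\in B}g_i$. Separating equal and distinct positions in the batch gives

$$\mathbb E[\langle U,V\rangle e^{-tW}]=bF^{b-2}\,\mathbb E_S\Big[ge^{-tg}\Big(mF+(b-1)\big\langle\widehat\xi,\mathbb E_S[\xi e^{-tg}]\big\rangle\Big)\Big].$$

By (5) and (6), the expression in large parentheses is at least $A(1/2-\tau)$. Also $F^{b-2}\ge1-b\tau$. The right side is therefore at least $-bAF'(t)/4$. Integrating over $[0,t_0]$ yields

$$\mathbb E\Big[\langle U,V\rangle\frac{1-e^{-t_0W}}W\Big]\ge\frac{bA\tau}4 .$$

Since $\|V\|\le W$, the integrand is at most $\langle U,\widehat V\rangle_+$. Every $a_ir_i$ in the batch is positive, so (3) bounds this by $b|\Delta|$. ∎

**Combining the lemmas.** Suppose that $q,\theta\in(0,1]$ satisfy $q\theta\le Z$, and that every state admits a set $S$ with

$$q(S)\ge q,\qquad \mathbb E[|\Delta|\mid B\subseteq S]\ge\theta .$$

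Let $\phi(y)=(|y|-\theta/2)_+$. The drift $\mathbb E\phi(y')-\phi(y)$ has these lower bounds:

- For $|y|\le\theta/4$ it is at least $q^b\theta/4$, using the event $B\subseteq S$.
- For $\theta/4<|y|\le\theta/2$ it is nonnegative.
- For $|y|>\theta/2$ it is at least $-3D|y|/\theta$, by Lemma 4.

In the last two cases $q^b\theta/4\le q|y|\le D|y|/\theta$. So in every case

$$\mathbb E\phi(y')-\phi(y)\ge q^b\theta/4-4D|y|/\theta .$$

Stability keeps $\mathbb E\phi(y_t)$ bounded. Averaging over time gives

$$\gamma\ge\frac{s\,q^b\theta^2}{80\,b^{3/2}Z}. \tag{7}$$

Lemma 5 supplies two choices of $(q,\theta)$. Both satisfy $q\theta\le Z$.

*Choice I: $k\ge1$ and $Z_k>0$.* Here $R=4$ is admissible and $N_k(S)\le\frac52A_kq(S)$. We may take

$$q=\frac{Z_k}{5A_k},\qquad\theta=\frac{A_k}{256b^2}.$$

*Choice II: $Z_0\ge Z/5$.* Lemma 2 and Cauchy–Schwarz give $\mathbb E_n\langle\xi,z\rangle^2\le2bs\le2bZ$ for unit $z$. The set from Lemma 5 therefore satisfies

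$$Z^2/100\le N_0(S)^2\le2bZq(S)+q(S)^2/(4b).$$

This forces $q(S)\ge Z/(400b)$, which makes $R=800b^2$ admissible. We may take

$$q=\frac Z{400b},\qquad \theta=\frac1{51200\,b^4}.$$

**The case $b\ge3$.** Since $\sum_{k\ge0}2^{-k/3}<5$, some $k$ has $Z_k\ge2^{-k/3}Z/5$. If $k=0$, use Choice II. Otherwise Choice I gives

$$q^b\theta^2\ge c\,b^{-4}(Z/25)^b\,2^{2k(b/3-1)}\ge c\,b^{-4}(Z/25)^b .$$

In either case, (7) and $Z\ge s$ yield $\gamma\ge c\,b^{-10}(s/(400b))^b$. Taking $b$-th roots gives $s\le Cb\gamma^{1/b}$.

**The case $b=2$.** Let $k_0=\lceil\log_2(5/s)\rceil$. Since $Z_k\le\frac52A_k$ for $k\ge1$, we have $\sum_{k>k_0}Z_k\le s/2\le Z/2$. So either Choice II applies, or some $1\le k\le k_0$ has $Z_k\ge Z/(4k_0)$. In both cases $q\theta\ge cZ/k_0$, and (7) gives $\gamma\ge cs^2/k_0^2$. ∎

### C Proof of Theorem 2

Use the dataset of Section 4. Here $O(\cdot)$ may depend on $b,s,h$, but not on $d$ or the state.

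Let $J\sim\operatorname{Bin}(b,p)$ count the head samples in the batch. Then $H_B=\operatorname{diag}(Jh,K)$, where $K$ is $\mu$ times the sum of $uu^\top$ over the bulk draws. With $G^2=(Jhy)^2+\|Kz\|^2$,

$$y'=(1-Jh-J^2h^2/G)\,y,\qquad z'=(I-K-K^2/G)\,z. \tag{8}$$

The fractions are omitted when $G=0$.

By Lemma 3(b) and Gershgorin's theorem, the Gram matrix of the distinct bulk vectors in a batch has spectrum in $[3/4,5/4]$. Repetitions increase $K$ without changing its range. Hence every nonzero eigenvalue of $K$ exceeds $1$. In particular, (8) shows that $z\ne0$ implies $z'\ne0$.

Also $\|K\|\le2b$ always, and $\|K\|\le5/2$ unless a bulk vector repeats. A repetition has probability at most $b^2/d^5$, so $\mathbb E\|K\|^3\le16$ for large $d$.

**Step 1: stability.** Let $Q=z^\top Kz$. Lemma 3(a) gives

$$\mathbb EK=\alpha I,\qquad \mathbb EK^2=\big(\mu\alpha+\tfrac{b-1}b\alpha^2\big)I,\qquad \mathbb EQ=\ell .$$

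From (8),

$$\|z'\|^2-\|z\|^2=z^\top(K^2-2K)z+\frac{2z^\top(K-I)K^2z}G+\frac{\|K^2z\|^2}{G^2}. \tag{9}$$

The first term has mean in $[-\delta\ell,-\delta\ell/2]$. The second lies in $[0,2\|K\|^{3/2}\sqrt Q]$, so its mean is at most $8\sqrt\ell$. The third lies in $[0,\|K\|^2]$, so its mean is at most $7$. Using $8\sqrt\ell\le\delta\ell/4+64/\delta$, we obtain

$$\mathbb E\ell'\le(1-\alpha\delta/4)\,\ell+70\alpha/\delta. \tag{10}$$

For the head, the choice of $h$ gives

$$\mathbb E(1-Jh)^2\le1-s(2-s-h)\le1-sh/2. \tag{11}$$

In particular $\mathbb E(Jh)^2\le2s$. Since $|y'|\le|1-Jh||y|+Jh$,

$$\mathbb Ey'^2\le(1-sh/2)y^2+6s|y|+2s\le(1-sh/4)y^2+40s/h. \tag{12}$$

Equations (10) and (12) hold at every state. They prove stability, and they give

$$\limsup_t\mathbb E\mathcal L(w_t)\le140/\delta^2+80s/h^2 .$$

This is bounded in terms of $s$ alone, because $bp\le4/(2-s)$ and $(1-p)^b\ge e^{-2bp}$.

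**Step 2: the bulk loss is rarely small.** Assume $z\neq0$. The last term of (9) is at least $1$ when $J=0$ and $Kz\ne0$. By Lemma 3(c) with $t=0$, this event has probability at least $\pi_0$. Hence

$$\mathbb E[\ell'-\ell]\ge\alpha(\pi_0-\delta\ell). \tag{13}$$

Lemma 3(d) gives $\mathbb EQ^2\le7(b\mu)^2\|z\|^4/d^2\le63\ell^2$. The right side of (9) is $O(1+Q)$ in absolute value, so

$$\mathbb E(\ell'-\ell)^2=O\big(\alpha^2(1+\ell^2)\big). \tag{14}$$

Let $\psi(\ell)=(2\sigma^2-\ell)_+^2$, whose derivative is $2$-Lipschitz. That derivative vanishes unless $\ell<2\sigma^2$, and in that range (13) is at least $\alpha\pi_0/2$. For $\ell\le4\sigma^2$, Taylor's inequality and (14) therefore give

$$\mathbb E\psi(\ell')\le\psi(\ell)-\alpha\pi_0\,1\{\ell\le\sigma^2\}+O(\alpha^2).$$

The same holds for $\ell>4\sigma^2$. There $\psi(\ell')>0$ requires $|\ell'-\ell|\ge\ell/2$, which has probability $O(\alpha^2)$ by (14).

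Write $\operatorname{avg}$ for an average over any $T$ consecutive steps. Let $o_T(1)$ denote a term that tends to zero as $T\to\infty$, uniformly in the position of the window, for fixed $d$ and initialization. Since $\psi$ is bounded, telescoping gives

$$\operatorname{avg}\mathbb P(\ell_t\le\sigma^2)\le O(1/d)+o_T(1). \tag{15}$$

**Step 3: the head contracts.** Suppose $\ell>\sigma^2$. For each bulk draw $u$, put $\zeta=\sqrt d\,|u^\top z|/\|z\|$. Then

$$G^2\ge\|Kz\|^2\ge Q\ge\frac\ell b\sum_{j\le b-J}\zeta_j^2 .$$

Given $J$, Lemma 3(c) lets us couple the $\zeta_j$ with independent uniform variables $U_j\in[0,1]$ so that $\zeta_j\ge U_j-1/d$. Call the batch *exceptional* in any of three cases:

- $J=b$;
- $J=b-1$ and $U_1\le p/b$;
- some $U_j<2/d$.

The total probability is at most $2p^b+2b/d$. On every batch, the perturbation term $J^2h^2|y|/G$ is at most $bh$.

On a nonexceptional batch, $G\ge\sigma\|U\|/(2\sqrt b)$, where $U=(U_j)$. If there are $j=b-J\ge2$ bulk draws, the AM–GM inequality gives

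$$\mathbb E\|U\|^{-1}\le j^{-1/2}(1-1/j)^{-j}\le4/\sqrt j .$$

Moreover $\sqrt{b/j}\le\sqrt{1+J}\le2J$ for $J\ge1$. If $j=1$, then $\mathbb E[U_1^{-1};U_1>p/b]=\log(b/p)\le b/p$. Consequently,

$$\mathbb E\Big[\frac{J^2h^2}G;\ \text{nonexceptional}\Big]\le\frac{h^2}\sigma\Big(16\,\mathbb EJ^3+2b^{9/2}p^{b-2}\Big).$$

We have $\mathbb EJ^3\le bp(1+3bp+b^2p^2)$. Since $b\ge3$ and $p\le2/3$, we also have $b^{9/2}p^{b-2}\le bp\cdot b^{7/2}(2/3)^{b-3}\le Cbp$. The right side is thus at most $C_1(1+bp)^2sh/\sigma$ for an absolute constant $C_1\geq1$. This fixes $C_1$, and the bound equals $sh/8$.

By (11), $\mathbb E|1-Jh|\le1-sh/4$. Including the states with $\ell\le\sigma^2$, we get

$$\mathbb E|y_{t+1}|\le(1-sh/8)\,\mathbb E|y_t|+bh\big(2p^b+2b/d+\mathbb P(\ell_t\le\sigma^2)\big).$$

Telescoping and using (12) and (15),

$$s\operatorname{avg}\mathbb E|y_t|\le16bp^b+O(1/d)+o_T(1). \tag{16}$$

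**Step 4: the full gradient.** We have $\|\nabla\mathcal L\|\le s|y|+\sqrt{\alpha\ell}$. By (10) and (16), for large enough $d$,

$$\operatorname{avg}\mathbb E\|\nabla\mathcal L(w_t)\|\le16bp_0^b+\varepsilon/2+o_T(1). \tag{17}$$

This holds for every initialization with finite second moment and $z_0\ne0$ almost surely. It proves part 1.

For part 2, start uniformly in the unit ball and fix $T$ so that the last term of (17) is at most $\varepsilon/2$. Take as the new initialization the iterate at an independent uniform time in $\{0,\dots,T-1\}$. Its support is bounded. No $H_B$ has eigenvalue $1$, so by Lemma 1 and its proof the new initialization has a density and gives a generic run. At each step, the expected gradient norm of that run is one of the window averages in (17). ∎

### D Remaining Proofs

**Proof of Corollary 1.** The upper bound follows from Theorem 1 and Lemma 2. For the lower bound, take $s=\min\{1,b\gamma^{1/b}/10\}$ and $\varepsilon=\gamma/2$ in Theorem 2. Then $p_0\le\min\{2/3,\gamma^{1/b}/5\}$, so $16bp_0^b\le16b\,5^{-b}\gamma<\gamma/2$.

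For fixed $s<2$, we have $16bp_0^b\to0$ as $b\to\infty$, which gives the limit. The last claim uses the known two-cycle for a single sample $x=\sqrt s$. The iterates $\pm s/(2-s)$ have gradient norm $s^2/(2-s)\le s^2$ when $s\le1$. ∎

**Proof of Corollary 2.** Normalize so that $\rho_t\in[\varrho,1]$, and condition on the past. Lemmas 2 and 4 are unchanged. Lemma 5 loses a factor $\varrho$, so (7) loses a factor $\varrho^2$.

In Appendix C, all upper bounds on perturbation terms remain valid, and the middle term of (9) stays nonnegative. The last term is at least $\varrho^2$ on the event used in Step 2. It therefore suffices to set $\pi_0=\varrho^2(1-p)^b/2$. ∎

**Proof of Proposition 1.** Both matrices are block diagonal, and $\operatorname{Tr}H\ge\alpha d\ge b/2$. Their head entries are $bhsy^2$ and $2\mathcal Ls$. In the stated region, each is at most $Cs\mathcal L\le Cp\mathcal L\operatorname{Tr}H$.

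By Lemma 3(d), the bulk blocks are $\frac{\alpha\ell}{1-p}(I+E)$ with $\|E\|_*\le6$, and $\alpha(\ell+sy^2)I$. Since $sy^2\le hp\ell$, their nuclear distance is at most

$$\alpha d\,(3p\ell+hp\ell)+18\alpha\ell\le Cp\,\ell\operatorname{Tr}H .$$

The bound on the fraction of steps follows from (15), (16), and Markov's inequality. ∎
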